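# A Lower Bound on the Inner Loop of Alternating Least Squares for Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much work warm-started alternating least squares (ALS) for canonical correlation analysis (CCA) must spend on each subproblem. Local convergence needs a single gradient step, while the known global guarantees use a number of steps that grows with the condition number $\kappa$. We show that this growth is necessary. For every large $\kappa$ we construct a dataset with 13 features and a nearly maximal relative gap. If each subproblem receives at most $c\kappa$ gradient or SVRG steps, or $c\sqrt\kappa$ accelerated steps, then with high probability randomly initialized ALS never attains more than an arbitrarily small fraction of the optimal correlation. The bounds hold for both update orders and match the known guarantees up to a factor $\log\kappa$. The proof constructs a spurious attractor for the continuous-time limit of ALS.

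## 1 Introduction

CCA [2] takes centered pairs $(x_i,y_i)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$, $i=1,\dots,N$, with covariance matrices $\Sigma_{xx},\Sigma_{yy},\Sigma_{xy}$, and solves
$$\max_{u,v}\ u^\top\Sigma_{xy}v\qquad\text{s.t.}\quad u^\top\Sigma_{xx}u=v^\top\Sigma_{yy}v=1 .$$
Let $\rho_1\ge\rho_2\ge\cdots$ be the singular values of $T=\Sigma_{xx}^{-1/2}\Sigma_{xy}\Sigma_{yy}^{-1/2}$. The optimal value is $\rho_1$, and we write $(u^*,v^*)$ for an optimum.

Wang, Wang, Garber and Srebro [1, Algorithm 2] analyze an inexact form of ALS [3]. It starts from feasible vectors $\tilde u_0=u_0$ and $\tilde v_0=v_0$. Iteration $t$ runs a least squares solver on
$$f_t(u)=\tfrac12u^\top\Sigma_{xx}u-u^\top\Sigma_{xy}v_{t-1},\qquad g_t(v)=\tfrac12v^\top\Sigma_{yy}v-u_{t-1}^\top\Sigma_{xy}v,$$
warm-started at $\tilde u_{t-1}$ and $\tilde v_{t-1}$. The outputs $\tilde u_t,\tilde v_t$ are rescaled separately to feasible vectors $u_t,v_t$. We call this order *simultaneous*. The *sequential* order, used in [6], puts $u_t$ in place of $u_{t-1}$.

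It is proved in [1] that ALS converges globally when the subproblems are solved accurately. At the other extreme, one gradient step per subproblem gives AppGrad, which converges locally and works well in experiments [4]. Since warm starts carry progress from one subproblem to the next, one might expect that long inner loops are needed only for the analysis.

Our main result is that the algorithm itself needs them. Below the budgets in Table 1, no number of outer iterations makes up for a short inner loop.

**Table 1.** Inner steps per subproblem for randomly initialized ALS on the datasets of Theorem 1. Constants depend only on the target accuracy and probability.

| Least squares solver | Sufficient [1] | Necessary (this work) |
|---|---|---|
| Gradient descent (GD) | $O(\kappa\log\kappa)$ | $\Omega(\kappa)$ |
| Accelerated GD (AGD) [8] | $O(\sqrt\kappa\log\kappa)$ | $\Omega(\sqrt\kappa)$ |
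| Stochastic variance reduced gradient (SVRG) [7] | $O(\kappa\log\kappa)$ | $\Omega(\kappa)$ |

**Notations.** $\sigma_i(M)$ is the $i$-th largest singular value of $M$, and $\mathcal C(M)=\begin{bmatrix}0&M\\M^\top&0\end{bmatrix}$. The unit vector of a coordinate $q$ is $e_q$. A matrix is Hurwitz if its eigenvalues have negative real parts.

## 2 Motivation: ALS with short steps

Put $\phi=\Sigma_{xx}^{1/2}\tilde u$, $\psi=\Sigma_{yy}^{1/2}\tilde v$, $z=(\phi,\psi)$, $a=\|\phi\|$ and $b=\|\psi\|$. When the solver makes little progress per call, both orders approximate the flow
$$\dot z=E\,F_T(z),\qquad F_T(z)=\big(T\psi/b-\phi,\ \ T^\top\phi/a-\psi\big).\tag{1}$$
Here $E=\mathrm{diag}(A,B)$ is a multiple of $\mathrm{diag}(\Sigma_{xx},\Sigma_{yy})$. We take it diagonal and call its entries *rates*. A *$\beta$-path* is a Lipschitz curve with $\|E^{-1}\dot z-F_T(z)\|\le\beta$ almost everywhere.

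Multiplying $T$ and $z$ by the same positive constant preserves (1), so we may allow $\|T\|>1$. A unit singular pair $\bar z=(\bar\phi,\bar\psi)$ with singular value 1 is an equilibrium, and its Jacobian is symmetric:
$$DF_T(\bar z)=\mathcal C(T-\bar\phi\bar\psi^\top)-I.\tag{2}$$
Every suboptimal pair is therefore unstable, and a counterexample has to keep moving.

Sustained motion is possible because the views are normalized separately. Along (1),
$$\tfrac{d}{dt}\,\phi^\top T\psi=b\,\dot\phi^\top A^{-1}\dot\phi+a\,\dot\psi^\top B^{-1}\dot\psi+ab\,(\dot a+\dot b).$$
The last term is not a total derivative, so over a cycle it can cancel the first two. With the joint normalization used for shift-and-invert in [1], the field would instead be $\|z\|^{-1}E\,\nabla\big(z^\top\mathcal C(T)z/\sqrt2-\|z\|^3/3\big)$, which has no cycles.

**Standard tools.** Besides the Poincaré–Bendixson and center manifold theorems, we use three facts.

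*Slow systems* (Tikhonov, Fenichel; see [9, 10]). Consider a smooth system $\dot y=f(x,y)$, $\dot x=\gamma g(x,y)$. Let $y^*(x)$ be a smooth branch of zeros of $f$ over a compact set, with $\partial_yf$ Hurwitz. The *slow system* is $x'=g(x,y^*(x))$. As $\gamma\to0$, there is an attracting locally invariant manifold whose vector field, in time $\gamma t$, tends to the slow system in $C^3$. Solutions starting in a compact part of the branch's basin follow the slow system, after an initial layer, on bounded intervals of slow time.

*Inertia.* If $H+H^\top\prec0$, then $EH$ is Hurwitz. If $H$ is symmetric, the eigenvalues of $EH$ have the same signs as those of $H$. Eliminating a negative definite block by a Schur complement removes only negative eigenvalues.

*Saddle-node loops* [11, Chapter 7]. Suppose an equilibrium has a simple zero eigenvalue, all other eigenvalues in the open left half-plane, and a nonzero quadratic term on its center manifold. Then exactly one nonconstant orbit $\Gamma$ tends to it as $t\to-\infty$. We call $\Gamma$ a *saddle-node loop* if it also returns as $t\to+\infty$, outside the strong stable manifold. Both ends then lie on center manifolds, at distance $O(1/|t|)$ from the equilibrium. Such a loop persists under $C^3$-small perturbations that keep the equilibrium and its zero eigenvalue.

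## 3 Our construction

Scale the data so that $\sigma_1(\Sigma_{xx})=\sigma_1(\Sigma_{yy})=1$. We define the *length* of a solver call as follows.

- For GD or SVRG with step sizes in $(0,1]$, it is the sum of the step sizes. SVRG may use any epoch lengths, and each epoch passes on its last iterate.
- For $m$ steps of AGD with step size 1, momentum parameters in $[0,1]$ and zero initial momentum, it is $m^2$.

A *schedule* fixes a solver and its parameters for every outer iteration, the same for both views.

**Theorem 1 (Short inner loops fail).** *For every $\eta\in(0,1)$ there are $c,\kappa_0>0$ with the following property. For each $\kappa\ge\kappa_0$ there is a dataset with $d_x=7$, $d_y=6$, $N=2^{13}$ and $\rho_2\le\eta\rho_1$, in which both auto-covariances have extreme eigenvalues $1$ and $1/\kappa$. Initialize ALS with independent normalized standard Gaussian vectors. Use either order, and any schedule whose calls have length at most $c\kappa$. Then with probability at least $1-\eta$,*
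$$(v_t^\top\Sigma_{yy}v^*)^2\le\eta\quad\text{and}\quad|u_t^\top\Sigma_{xy}v_t|\le\eta\rho_1\qquad\text{for all }t\ge0 .$$

**Remarks.** The samples have squared norm $1+O(1/\kappa)$ in each view, so the condition number for SVRG is also $\Theta(\kappa)$. All nonzero canonical correlations are $\Theta(\kappa^{-1/2})$, and the initial squared alignments are $\Omega(1/\kappa)$ with high probability. Theorem 2 of [1] then asks for $O(\log\kappa)$ subproblems, each solved to accuracy $\kappa^{-O(1)}$. This gives the middle column of Table 1.

One dataset defeats all the schedules, so smaller or decreasing step sizes do not help. We build it in three stages.

### 3.1 Stage I: a loop at the second canonical pair

Start with coordinates $\phi=(x_1,x_2,p)$ and $\psi=(y_1,y_2,q)$. The features $p,q$ will have very small variance, so we first hold them fixed.

**Lemma 2 (Loop).** *For every $\eta\in(0,1)$ there are $T\in\mathbb R^{3\times3}$ and rates for $x_1,x_2,y_1,y_2$ with the following properties.*

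*(a) $\sigma_1(T)>1/\eta$ and $\sigma_2(T)=1>\sigma_3(T)$. The top right singular vector is at distance less than $\eta$ from $e_q$. The upper left $2\times2$ block has norm less than 1.*

*(b) The second singular pair $\bar z$ has $\bar p,\bar q>0$. With $(p,q)$ frozen at $(\bar p,\bar q)$, the flow has a saddle-node loop $\Gamma$ at $\bar z$. On its closure $a>0$, $\bar q<\eta b$, and $b$ is not constant.*

The proof is in Appendix A.

### 3.2 Stage II: from the loop to a trap

Once $p,q$ may move, they tend to drift toward the optimum. To stop them, we add a feature $w$ to the first view. Each trip around $\Gamma$ displaces $w$, and while $w$ recovers, the drift is reversed. A larger drift causes more frequent trips, which gives negative feedback. The idea of driving a saddle-node loop with slow variables is borrowed from models of spiking neurons [12].

**Lemma 3 (Trap).** *For small $\delta>0$, the instance extends to a matrix $T_\delta\in\mathbb R^{4\times3}$ satisfying the first two sentences of Lemma 2(a), a rate for $w$, and an open set $\mathcal E$, with the following properties.*

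*(a) Give $p,q$ any common rate $\gamma\le\delta^8$. Every $\delta^8$-path from $\mathcal E$ stays in a fixed compact set on which $a>0$ and $|q|<\eta b$. With $C$ independent of $\delta$ and $\gamma$, it satisfies*
$$\int_t^{t'}\|z-\bar z\|^2\le C\big(1+\delta^4(t'-t)\big).\tag{3}$$

*(b) In the slow system for $(p,q)$, the second pair $\bar z$ is a hyperbolic saddle, and one branch of its unstable manifold meets $\mathcal E$.*

The construction and proof are in Appendix B.

### 3.3 Stage III: steering random starts into the trap

The entrance $\mathcal E$ is tiny. However, in whitened coordinates a Gaussian start is almost zero on features of small variance. We add a fast pair of features that absorbs the remaining randomness, and a slow pair that carries the resulting trajectory to $\mathcal E$.

**Lemma 4 (Reaching the trap).** *For every $\eta\in(0,1)$ and $G>1$ there are $T\in\mathbb R^{6\times5}$, rates $E$ with smallest entry 1 in each view, constants $\varsigma,\beta>0$ and a compact set $\mathcal K$ with the following properties.*

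*(a) $\sigma_2(T)\le\eta\sigma_1(T)$, and the top right singular vector is within $\eta$ of $e_q$. On $\mathcal K$ we have $a>0$ and $|q|<\eta b$.*

*(b) If every entry of $\mathbf g$ has magnitude in $[1/G,G]$, then every $\beta$-path from $\varsigma E^{1/2}\mathbf g$ stays in $\mathcal K$.*

The proof is in Appendix C. Appendix D deduces Theorem 1 by adding one uncorrelated feature of unit variance to each view, which turns short solver calls into a $\beta$-path.

**Scope.** The constant $c$ comes from nested limits and is not explicit, so the theorem does not predict failure on typical data. It does not cover conjugate gradients, line searches, accelerated SVRG, or different schedules for the two views. The factor $\log\kappa$ in Table 1 remains open.

## A Proof of Lemma 2

### A.1 A planar loop

Let $\nu>0$ be small, and put
$$\tau=1-\nu^2,\quad\omega=\nu^8,\quad X_0=e^{-\omega/2},\quad Y_0=e^{\omega/2},\quad g=X_0-\tau Y_0,\quad h=Y_0-\tau X_0 .$$
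Let $R(\theta)=5-4e^{-\theta}-e^\theta$, so that $R(0)=0$, $R'(0)=3$ and $R\le1$. Consider
$$\dot X=e^{\theta}(\tau Y+g)-X,\qquad\dot Y=e^{-\theta}(\tau X+h)-Y,\tag{4}$$
where $\theta$ is determined by
$$K:=e^{-2\theta}X^2-e^{2\theta}Y^2+2\sinh\omega+2\big(k+\nu R(\theta)\big)\sinh\theta=0.\tag{5}$$
The point $(X_0,Y_0)$, with $\theta=0$, is an equilibrium. For fixed $\theta$, the zero of (4) is
$$X=X_0+\frac{g(e^\theta-1)}{1-\tau^2},\qquad Y=Y_0+\frac{h(e^{-\theta}-1)}{1-\tau^2}.$$
Along this curve $dK/d\theta=2(k-k_0)$ at $\theta=0$, where
$$k_0=\frac{2\tau(1-\tau\cosh\omega)}{1-\tau^2}=1+O(\nu^2).$$
The Jacobian determinant at the equilibrium is therefore
$$2(1-\tau^2)(k-k_0)/\partial_\theta K.\tag{6}$$
We take $k=k_0$ and show that (4) has a saddle-node loop.

**Coordinates.** Write $XY=M=1+\nu V$ and $X/Y=e^\varphi$. Then (5) reads
$$M\sinh(2\theta-\varphi)=(k+\nu R)\sinh\theta+\sinh\omega .$$
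On bounded sets of $(\theta,V)$ this gives
$$\theta-\varphi=\nu(R-V)\tanh\theta+O(\nu^2),\qquad\partial_\theta K=-2\cosh\theta+O(\nu).$$
So $(\theta,V)$ are smooth coordinates on this branch of (5). A prime denotes differentiation in the time $\nu t$.

First replace $\omega$ by 0. Then (4) becomes
$$\dot\varphi=2\tau\sinh(\theta-\varphi)+2\nu^2M^{-1/2}\sinh(\theta-\varphi/2),$$
$$\dot M/M=2\tau\big(\cosh(\theta-\varphi)-1\big)+2\nu^2\big(M^{-1/2}\cosh(\theta-\varphi/2)-1\big).$$
Hence
$$\theta'=\theta\,\mathcal A,\qquad V'=\theta^2\mathcal B-\nu V(1+O(\nu)),\tag{7}$$
where $\mathcal A,\mathcal B$ are smooth in $(\theta,V,\nu)$ up to $\nu=0$. By (6), $\mathcal A(0,0,\nu)=0$. At $\nu=0$ the system is
$$\theta'=2(R-V)\tanh\theta,\qquad V'=(R-V)^2\tanh^2\theta+2\big(\cosh\tfrac\theta2-1\big).\tag{8}$$

Restoring $\omega=\nu^8$ adds to (7) a field that vanishes at the origin and has $C^3$ norm $O(\nu^6)$. We need its sign on the line $\theta=0$. There $X^2-Y^2=-2\sinh\omega$ and
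$$X\dot X-Y\dot Y=g(X-X_0)-h(Y-Y_0).$$
Along the line, the derivative of this expression with respect to $M$ is $(gY-hX)/(X^2+Y^2)=-\omega(1+O(\nu))$. Differentiating (5) gives
$$\theta'=-\omega V(1+O(\nu))\qquad\text{on }\theta=0.\tag{9}$$

**Departure.** The Jacobian at the origin is singular and equals $\mathrm{diag}(0,-\nu)+O(\nu^6)$. Its left null vector defines a linear coordinate $\tilde\theta=\theta+O(\nu^5)V$, which satisfies
$$\tilde\theta'=2\theta(3\theta-V)+O\big((\nu+|\theta|+|V|)(\theta^2+V^2)\big).\tag{10}$$
Thus the origin is a saddle-node. Its outgoing orbit starts in the wedge $|V|\le\theta\le\theta_1$, where $\theta_1$ is a small constant. By (7) and (8), the field points inward on the sides $V=\pm\theta$. By (10), $\tilde\theta'\ge3\theta^2$ in the wedge. So the orbit reaches $\theta=\theta_1$. Choose a sequence $\nu\to0$ along which the exit points converge.

**Excursion.** Follow (8) from the limiting exit point. We have $\theta>0$, and $V$ increases. Since $R\to-\infty$, $\theta$ is bounded. If $V$ reaches 2, then $\theta$ decreases from then on and $|dV/d\theta|=O(V)$, so $V$ is bounded too.

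As $V'$ vanishes only at $\theta=0$, the solution tends to a point $(0,V_\infty)$. Moreover $V_\infty>0$, since otherwise $V<0$ throughout and $\theta'>0$ whenever $\theta$ is small.

For small $\nu$ in our sequence, the orbit therefore comes arbitrarily close to $(0,V_\infty)$, with $\theta>0$. Near that point, (7) and (9) give
$$\theta'\le-\Omega(\theta+\omega),\qquad|V'|=O(\theta^2+\nu)\qquad(\theta\ge0).$$
So the orbit reaches $\theta=0$ in time $O(\log(1/\nu))$, with $0<V<2V_\infty$.

**Return.** The orbit now enters
$$\mathcal R=\{-\nu^2\le\theta\le0,\ \ \theta\le V\le2V_\infty\}.$$
In this region $\mathcal A=6\theta-2V+O(\nu)(|\theta|+|V|)\le-|\theta|$. The region is forward invariant:

- On $\theta=0$, this follows from (9).
- On $\theta=-\nu^2$, we have $\theta'\ge\nu^4-O(\nu^6)$.
- On $V=2V_\infty$, we have $V'<0$.
- On $V=\theta<0$, we have $(V-\theta)'=\nu|\theta|(1+o(1))$.

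In $\mathcal R$, the equation $V'=0$ forces $|V|=O(\nu|\theta|)$. By (10), the origin is then the only equilibrium. It lies on the boundary, so there is no periodic orbit in $\mathcal R$. The only orbit leaving the origin is not contained in $\mathcal R$. By Poincaré–Bendixson, our orbit converges to the origin.

By (9), the strong stable direction is $\theta=(1+o(1))\omega V/\nu$. Both halves of this line lie outside $\mathcal R$. Hence the orbit is a saddle-node loop. Fix such a $\nu$.

### A.2 Embedding the loop in ALS

For small $\varepsilon>0$, define unit vectors with positive entries by
$$\bar\phi=(\bar x_1,\ \varepsilon X_0,\ 2\varepsilon\sqrt\nu),\qquad\bar\psi=(\bar y_1,\ \varepsilon Y_0,\ \varepsilon\sqrt\nu).$$
Let the upper left block of $T$ be $\mathrm{diag}(\tau_1,\tau)$, where $\tau_1=-\varepsilon^2(k+5\nu)/2$. The conditions $T\bar\psi=\bar\phi$ and $T^\top\bar\phi=\bar\psi$ determine the other five entries. They are consistent because both vectors have unit length.

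Freeze $p,q$. Put $x_2=\varepsilon X$ and $y_2=\varepsilon Y$, with rate 1, and give $x_1,y_1$ a common large rate. The velocities of $x_1,y_1$ are positive multiples of
$$\Phi_1=\big(\bar x_1+\tau_1(y_1-\bar y_1)\big)^2-b^2x_1^2,\qquad\Phi_2=\big(\bar y_1+\tau_1(x_1-\bar x_1)\big)^2-a^2y_1^2 .$$
Both $\Phi_1$ and $(\Phi_1-\Phi_2)/\varepsilon^2$ are smooth at $\varepsilon=0$. There the first equals $1-x_1^2y_1^2$. On its zero set $(x_1,y_1)=(e^\theta,e^{-\theta})$, the second equals $K$.

Since $\partial_\theta K<0$, the implicit function theorem gives a branch of equilibria $(x_1,y_1)$ over a neighborhood of the planar loop. Its Jacobian has negative trace, and its determinant has the sign of $-\partial_\theta K$, so it is Hurwitz. The resulting slow system tends to (4) in $C^3$ as $\varepsilon\to0$.

By (6), we can choose $k=k_0+o(1)$ so that the zero eigenvalue is kept. The loop then persists. It persists again when the rate of $x_1,y_1$ is large but finite, because singularity of the Jacobian does not depend on the rates. On the loop, $(a,b)$ is close to $(e^\theta,e^{-\theta})$, while $\bar q=O(\varepsilon)$. This proves (b).

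For (a), as $\varepsilon\to0$ we have
$$T_{13}\sim1/\bar q,\qquad T_{31}\sim1/\bar p,\qquad T_{33}\sim-1/(\bar p\bar q),\qquad T_{23},T_{32}=O(1).$$
So $\sigma_1\sim|T_{33}|\to\infty$, and the top right singular vector tends to $e_q$. The Schur complement of $T_{33}$ tends to $\mathrm{diag}(1,\tau)$, so $\sigma_2\sigma_3\to\tau$. One of these two values is exactly 1, and hence the other is less than 1. ∎

## B Proof of Lemma 3

### B.1 The instance and its local equations

Use coordinates $\phi=(x_1,x_2,w,p)$. For a small angle $\chi>0$, replace the entry $\bar p$ of $\bar\phi$ by the two entries $\bar w=\bar p\sin\chi$ and $\bar p\cos\chi$. Form $S$ from the old matrix $T-\bar\phi\bar\psi^\top$ by dividing row $p$ by $\cos\chi$ and inserting a zero row $w$. Then $S\bar\psi=0$ and $S^\top\bar\phi=0$.

Let $T_0=\bar\phi\bar\psi^\top+S$. With $w,p,q$ frozen at $\bar z$, its flow is exactly the frozen flow of Lemma 2. For small $\chi$, the strict inequalities in Lemma 2(a) persist. In particular, deleting row $p$ and column $q$ of $T_0$ leaves a matrix of norm less than 1.

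Let $\mathbf n=(\mathbf n_x,\mathbf n_y)$ be the null vector of the frozen Jacobian, extended by zeros in $w,p,q$. Choose its scale and sign so that
$$\mathbf n^\top F_{T_0}(\bar z+\vartheta\mathbf n)=\|\mathbf n\|^2\vartheta^2+O(\vartheta^3).$$
By (2), $\mathbf n_y\ne0$. It is not parallel to $\bar\psi$, since $\bar q>0$. So we can choose $\mathbf d\perp\bar\psi$ with $\mathbf d^\top\mathbf n_y=\|\mathbf n\|^2$. Define
$$T_\delta=\bar\phi\bar\psi^\top+(1-\delta^3)S+\delta^2(e_w-\tan\chi\,e_p)\,\mathbf d^\top,\qquad H_\delta=DF_{T_\delta}(\bar z).$$
The point $\bar z$ remains the second singular pair, with value 1. By (2), $H_\delta$ has one positive and six negative eigenvalues. Give $w$ the rate $\delta^4/J$, where
$$J=\frac{\bar w}2\int_\Gamma\|\psi/b-\bar\psi\|^2\,dt .$$
The integral is finite by the $O(1/|t|)$ decay, and positive because $\bar q/b$ is not constant.

Put $D=z-\bar z$. Write its $(x_1,x_2,y_1,y_2)$ part as $\vartheta\mathbf n+r$, with $\mathbf n^\top E^{-1}r=0$, and measure $r$ in the $E^{-1}$ norm. Let $\ell_\delta$ be the $(p,q)$ part of $H_\delta\mathbf n$. The other entries of $H_0\mathbf n$ vanish, so $\ell_0\ne0$. With a unit vector $\ell^\perp\perp\ell_0$, set
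$$\zeta=\ell_\delta^\top(D_p,D_q)/\|\mathbf n\|^2,\qquad\zeta_\perp=(\ell^\perp)^\top(D_p,D_q),\qquad\varrho=\|r\|+|\zeta|+|\zeta_\perp|+|D_w| .$$

Along a $\beta$-path near $\Gamma$, Taylor expansion using (2) gives
$$\dot\vartheta=c_0\Big[\vartheta^2-\delta^3\vartheta+\zeta+\delta^2D_w+O\big((\delta^3+|\vartheta|+\varrho)\varrho+(\delta^2+|\vartheta|)\vartheta^2+\beta\big)\Big],\tag{11}$$
$$\tfrac d{dt}\|r\|\le-c_1\|r\|+O\big(|\zeta|+|\zeta_\perp|+|D_w|+\delta^3|\vartheta|+\|D\|^2+\beta\big),\tag{12}$$
$$\dot D_w=\frac{\delta^4}J\Big[-D_w-\frac{\bar w}2\|\psi/b-\bar\psi\|^2+O(\delta^2\|D\|+\beta)\Big],\tag{13}$$
$$\dot\zeta=\gamma\big[c_2\vartheta+O(\varrho+\vartheta^2+\beta)\big],\qquad\dot\zeta_\perp=\gamma\,O(\delta^2|\vartheta|+\varrho+\vartheta^2+\beta).\tag{14}$$
Here $c_0,c_1,c_2$ are positive and of order 1 as $\delta\to0$.

We need a sharper equation for $\zeta_\perp$. Since $\ell^\perp\perp\ell_0$, there is a vector $\mathbf m$ with $(p,q)$ part $\ell^\perp$ and $w$ entry zero such that $H_0\mathbf m$ is supported on $p,q$. We have
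$$\mathbf m^\top H_0\mathbf n=\mathbf n^\top H_0\mathbf n=0,$$
and $\mathbf m$ is not parallel to $\mathbf n$. For a form of signature $(1,6)$, this forces $\mathbf m^\top H_0\mathbf m=-c_3<0$. Therefore
$$\tfrac d{dt}\,\mathbf m^\top E^{-1}D=-c_3\zeta_\perp+O(|\zeta|+\delta^2\|D\|+\|D\|^2+\beta),\qquad\mathbf m^\top E^{-1}D=\zeta_\perp/\gamma+O(1).\tag{15}$$

Finally, put
$$U=\vartheta/\delta^3,\qquad W=-D_w/\delta^4,\qquad Z=\zeta/\delta^6-\tfrac14,$$
$$\mathcal E=\{|U|<\tfrac13,\ \ \varrho<\delta^{9/2},\ \ -0.1<Z<-0.04\}.$$

### B.2 Proof of part (a)

For $j>9/16$ we have $\int_0^j(\frac12-\sqrt s)\,ds<0$. So we can fix a large $Z^*$ such that
$$I(j):=\int_0^j\frac{1/2-\sqrt s}{s+Z^*}\,ds<0\qquad\text{for all }j\in[\tfrac34,\tfrac54].$$
Follow a path from $\mathcal E$, with $\beta=\delta^8$, for as long as
$$-0.15\le Z\le Z^*,\qquad|\zeta_\perp|\le\delta^{7/2},\qquad|W|\le Z^*+2.\tag{16}$$
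We describe its motion, and then show that no bound in (16) is reached. All $o(1)$ terms are uniform as $\delta\to0$.

Choose $C_1$ large and then $\vartheta_1$ small. By (11) and (12), the inequality
$$\|r\|\le C_1(\vartheta^2+\delta^{7/2})$$
is preserved while $|\vartheta|\le\vartheta_1$. It holds on $\mathcal E$, and with room to spare on the two ends of $\Gamma$. Under it, the error in (11) is $O(|\vartheta|^3)+o(\vartheta^2+\delta^6)$.

**Quiet phases.** While $|U|\le2$ in this neighborhood,
$$\dot U=c_0\delta^3\big[(U-\tfrac12)^2-(W-Z)+o(1)\big],\qquad J\dot W=-\delta^4(W+o(1)),\qquad\dot Z=O(\delta^5).\tag{17}$$
The first quiet phase starts in $\mathcal E$. We show inductively that every later one starts with $U=-2$ and $W-Z\in[\frac34,\frac54]$.

During such a phase $W\ge-o(1)$, and $W-Z$ decreases whenever $W\ge0.01$. So $W-Z\le\frac54$, and there is no exit at $U=-2$.

The variable $U$ moves on the time scale $\delta^{-3}$, whereas $W-Z$ moves on the scale $\delta^{-4}$ or slower. Scalar comparison gives two conclusions for each fixed $\epsilon>0$. Until $W-Z$ falls to $\epsilon$, we have
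$$U=\tfrac12-\sqrt{W-Z}+o(1)\tag{18}$$
after a layer of duration $o(\delta^{-4})$. If $W-Z$ falls to $-\epsilon$, then $U$ reaches 2 within time $O(\delta^{-3})$.

At an exit we have $W-Z=o(1)$. The lower bound follows from the second conclusion. For the upper bound, (17) gives $W-Z\le o(1)$ at the last upward crossing of $U=\frac12$. After that crossing, $Z$ increases by (14), and $W$ can increase only by $o(1)$.

**Excursions.** For $2\delta^3\le|\vartheta|\le\vartheta_1$ and $|W-Z|\le\frac54$, equation (11) gives $\dot\vartheta=\Theta(\vartheta^2)$. So after an exit, the path reaches $\vartheta_1$.

Place this moment at time zero and let $\delta\to0$. Every subsequential limit solves the frozen flow and tends to $\bar z$ backward in time, so it is $\Gamma$. Thus the path follows $\Gamma$ within $o(1)$ until its return at $\vartheta=-\vartheta_1$, and then continues to $U=-2$.

The whole excursion lasts $O(\delta^{-3})$ and has
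$$\int\|D\|=O(\log(1/\delta)),\qquad\int\|D\|^2=O(1).$$
Its two local legs contribute $O(\vartheta_1)$ to the second integral. By (14), $Z$ changes by $o(1)$. By (13) and the definition of $J$, $W$ increases by $1+O(\vartheta_1)+o(1)$, and it is nondecreasing up to $o(1)$ along the way. For small $\vartheta_1$ this closes the induction. It also shows that the bound on $W$ in (16) is never reached.

By (17), consecutive excursions are $\Omega(\delta^{-4})$ apart. This gives (3), and it gives $\int\|D\|=O(1/\delta)$ over any window of length $O(\delta^{-4})$.

**The remaining bounds.** Over such a window, $Z$ and $\zeta_\perp/\delta^{7/2}$ change by $o(1)$. A first hit of a bound in (16) is therefore preceded by a window of length $L\delta^{-4}$ spent close to that bound. Here $L$ is a large constant. There are three cases.

1. *$Z=-0.15$.* No excursion starts in the window, because $W-Z\ge0.14$. By its end $W\le0.01$, so (18) gives $U\ge0.1-o(1)$. Then $\dot Z>0$ by (14).

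2. *$Z=Z^*$.* Each complete quiet phase lasts $\Theta(\delta^{-4})$. If it starts with $W-Z=j$, then (17) and (18) give
$$\int\vartheta\,dt=\frac J\delta\big(I(j)+o(1)\big).$$
The incomplete phases at the two ends contribute $O(1/\delta)$, with a constant independent of $L$. Excursions and the errors in (14) contribute $o(1/\delta)$. For large $L$, $Z$ therefore decreases over the window.

3. *$|\zeta_\perp|=\delta^{7/2}$.* The main term in (15) integrates to order $\delta^{-1/2}$, and the errors integrate to $O(1)$. So $|\zeta_\perp|$ decreases over the window.

Each case contradicts a first hit. The path stays near $\Gamma$ forever, which proves (a).

### B.3 Proof of part (b)

Treat every coordinate except $p,q$ as fast. The $(x_1,x_2,y_1,y_2)$ block of $H_\delta$ is at most $-\delta^3I$. The coordinate $w$ has diagonal entry $-1$ and couplings $O(\delta^2)$. So the fast block is negative definite, and by inertia $\bar z$ is a hyperbolic saddle of the slow system.

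Consider the cone $|\zeta_\perp|\le\zeta\le0.2\,\delta^6$. For $|U|\le0.4$, solving the equilibrium equations of $r$ and $w$ gives $\varrho=O(\zeta+\delta^2|\vartheta|)$. By (11), the remaining fast equation has the root
$$U=(1+o(1))\big(\tfrac12-\sqrt{-Z}\big).$$
There the symmetric part of the fast Jacobian has Rayleigh quotient $(2U-1+o(1))\delta^3$ along $\mathbf n$. It is uniformly negative on the orthogonal complement, and its cross terms are $O(\delta^2)$. So this branch is Hurwitz and smooth.

On the branch, (14) gives $\dot\zeta=\gamma(c_2+o(1))\vartheta$ and $\dot\zeta_\perp=o(\gamma\vartheta)$. Orbits starting in the cone arbitrarily near the saddle thus stay in it until $\zeta=0.2\,\delta^6$. So one branch of the unstable manifold does the same. At its endpoint $Z=-0.05$, $0<U<0.3$ and $\varrho=O(\delta^5)$, so it lies in $\mathcal E$. ∎

## C Proof of Lemma 4

Call the seven coordinates of Appendix B the *core*. Add $x_0,s$ to the first view and $y_0,s'$ to the second. Extend $T_\delta$ by adding to $\phi^\top T\psi$ the terms
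$$\lambda_0x_0y_0+\lambda_1ss'+\iota(x_0s'+sy_0)+f_1\,py_0+f_2\,x_0q .$$
Here $\lambda_0<\lambda_1<1$, and $\lambda_0$ exceeds the norm of $T_0$ without row $p$ and column $q$. The coordinates $x_0,y_0$ have rates $\alpha^2,\alpha$, and both $s,s'$ have rate $\gamma\gamma'$.

We choose the parameters in the order
$$\lambda_0,\quad\lambda_1\uparrow1,\quad\alpha\uparrow\infty,\quad\delta,\quad\iota,\quad\gamma',\quad f=(f_1,f_2),\quad\gamma,\quad\beta .$$
Each of the last six is small given its predecessors. In particular, the claims about singular values and vectors follow by continuity.

The slow coordinates are $\mathbf p=(p,q)$ and $\mathbf s=(s,s')$. Steps 1–3 find $f$ for which the slow system leads from $\mathbf p=\mathbf s=0$ into $\mathcal E$.

**Step 1: a family of saddles.** Set $\iota=0$, $f=0$ and $x_0=y_0=0$, and freeze $s=s'\in[0,\lambda_1]$. The core has the equilibrium $\sqrt{1-s^2}\,\bar z$, at which $a=b=1$. The Jacobian of the core part of $F$ there is
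$$(1-s^2)H_\delta+s^2\big(\mathcal C(T_\delta)-I\big)=\mathcal C\big(T_\delta-(1-s^2)\bar\phi\bar\psi^\top\big)-I .$$
The left side shows that its fast block is negative definite. The right side shows that it is nonsingular with one positive eigenvalue. The pair $x_0,y_0$ is stable because $\lambda_0<1$. We obtain a hyperbolic saddle $\mathbf p_*(\mathbf s)$ of the planar slow system. It continues smoothly to $\mathbf s$ near this diagonal segment.

For given $a,b$ the core equations are linear. Eliminating the fast core coordinates gives $\mathbf p'=Q(a,b)\mathbf p$. For $a=b\in[\lambda_0,1)$, the matrix $Q$ is a Schur complement of $\mathcal C(T_\delta)/a-I$. Two singular values exceed $a$, so $Q\succ0$ and the origin is a source.

For $s=s'=\lambda_1$, an orbit runs from this source to $\mathbf p_*$. To see this, first take $\delta=0$, noting that the slow equations do not involve the fast rates. At $s=1$, the matrix $Q(1,1)$ has one zero and one positive eigenvalue. For $s$ near 1, all nearby equilibria therefore lie on a one-dimensional center manifold.

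A nonzero nearby equilibrium has $\phi,\psi$ proportional to the second pair in the core, with $ab=1$. Its equations also give $a-s^2/a=b-s^2/b$, so $a=b$. The only such equilibria are $\pm\mathbf p_*$, and the center manifold supplies the orbit. Fix $\lambda_1$ this close to 1. A connection from a source to a hyperbolic saddle persists for small $\delta$.

**Step 2: leaving the source.** Take $\iota>0$ and, for now, $f=0$. The slow system has a solution with core zero, $s=s'$ and $x_0=y_0=x>0$, starting from $s=0$ and $x=\lambda_0$. Along it,
$$a=b=\sqrt{x^2+s^2}=\lambda_0+\iota s/x .$$
This is a smooth branch, parametrized by $s/x$. It is Hurwitz: the $(x_0,y_0)$ block of $DF$ has diagonal entries $-1$ and off-diagonal entries $(\lambda_0-x^2/a)/a\in(-1,1)$, and the fast core block is negative definite.

The variable $s$ increases toward the top singular pair of the added block. There $s=\lambda_1+O(\iota)$ and $x=O(\iota)$. By (2), this pair is asymptotically stable within the added block.

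Now let $f$ range over a small circle centered at zero. Then
$$\mathbf p'=Q(a,b)\,\mathbf p+(f_1y_0/b,\ f_2x_0/a).$$
Near the preceding solution, the symmetric part of $Q$ is at least $c_4I$ for some $c_4>0$. On any fixed initial time interval, the coefficients tend to constants as $\iota,f\to0$, and
$$\mathbf p(t)=Q^{-1}(e^{Qt}-I)f+o(\|f\|),\qquad Q=Q(\lambda_0,\lambda_0).$$
So $\|\mathbf p\|>2\|f\|/c_4$ at some fixed time. After that, $\|\mathbf p\|$ grows exponentially until it crosses a fixed small circle transversally.

As $f\to0$ the crossing time tends to infinity, and the total influence of the core on $\mathbf s$ is $O(\gamma')$. Hence $\mathbf s$ is arbitrarily close to $(\lambda_1,\lambda_1)$ at the crossing.

The crossing point depends continuously on $f$. It is also odd in $f$, because negating both $f$ and the core is a symmetry. An odd map between circles has nonzero degree. So every short arc of crossing points is traced out by an arc of values of $f$.

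**Step 3: following the saddles.** Around $\mathbf p_*(\mathbf s)$, take a small square in the stable and unstable eigen-coordinates. The field points strictly outward on two opposite sides and strictly inward on the other two. This remains true for the moving square when $\iota,\gamma',f$ are small.

By Steps 1 and 2, some arc of values of $f$ is carried to a curve in the square that joins the two outward sides. Those sides can only be crossed outward. Hence, at every later time, some subarc has stayed in the square and still joins them. This is Ważewski's argument [13].

For these solutions, $a,b=1+O(\text{size of the square}+|s-s'|+\iota+\|f\|)$ and
$$\tfrac{d}{dt}\mathbf s=\gamma'\big[(\lambda_1s'/b-s,\ \ \lambda_1s/a-s')+O(\iota)\big].$$
If the square is small, Gronwall's inequality keeps $\mathbf s$ close to $\lambda_1e^{-(1-\lambda_1)\gamma't}(1,1)$ until it is near zero. So $\mathbf s$ stays where the square is defined, and then decays to $O(\iota)$.

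Choose $f$ so that the solution leaves the square long after this, on the side of the unstable branch in Lemma 3(b). Let the waiting time grow and $\iota,\gamma',f$ shrink. Any limit of the exiting solutions solves the planar system for $\mathbf s=0$ and stays in the square for all negative time. So it is that branch. We can therefore fix $f$ such that the core enters $\mathcal E$ while the four added coordinates are smaller than $\delta^{10}$.

Throughout Steps 1–3 the core is either close to zero or close to the segment from zero to $\bar z$, with $b$ close to 1 in the latter case. Thus $|q|<\eta b$ holds along the way.

**Step 4: the initial layer.** Let $z(0)=\alpha^{-1/2}E^{1/2}\mathbf g$. By the symmetry $z\mapsto-z$, assume $y_0(0)>0$. Then $y_0(0)\in[1/G,G]$ and $|x_0(0)|\le G\sqrt\alpha$. The other coordinates have $E^{-1}$ norm $O(\alpha^{-1/2})$.

Within time $(\log\alpha)/\alpha^2$, $x_0$ becomes $\lambda_0+o(1)$ while $y_0$ changes by $o(1)$. Within a further $(\log\alpha)/\alpha$, $y_0$ also becomes $\lambda_0+o(1)$. The other coordinates move by $o(1)$ in the $E^{-1}$ norm. These estimates hold as $\alpha\to\infty$, uniformly in the later parameters. The solution avoids $a=0$, because $s$ starts at size $\Theta(\sqrt{\gamma\gamma'/\alpha})$ and moves at speed $O(\gamma\gamma')$.

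With the slow coordinates frozen at zero, the resulting states lie in a compact part of the basin of $x_0=y_0=\lambda_0$. Indeed, $a,b$ stay near $\lambda_0$, so the $E^{-1}$ norm of the fast core decreases to zero.

The slow coordinates at the end of the layer tend to zero with $\gamma$. By the theorem on slow systems, for small $\gamma$ every one of our solutions follows the trajectory of Steps 2 and 3 into $\mathcal E$. This takes finite time, so the same holds for $\beta$-paths when $\beta$ is small.

**Step 5: staying in the trap.** While the added coordinates are $O(\delta^{10})$, the core follows a $\delta^8$-path, so Lemma 3(a) applies. Let $P$ be either $(x_0^2/\alpha^2+y_0^2/\alpha)^{1/2}$ or $\|\mathbf s\|$. Since $\lambda_0,\lambda_1<1$ and $1/a,1/b=1+O(\|D\|+\delta^{10})$,
$$\dot P\le\mu\big[(-c_5+C_2\|D\|^2)P+C_2(\iota+\|f\|+\beta)\big].$$
Here $\mu=1$ or $\mu=\gamma\gamma'$, respectively, and $c_5,C_2>0$ do not depend on $\delta$. By (3), for small $\delta$ the integral of $-c_5+C_2\|D\|^2$ over an interval of length $t$ is at most $O(1)-c_5t/2$. Hence $P=O(\delta^{10})$ forever, and the core stays in the trap.

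Finally, divide all rates by $\gamma\gamma'$, which is the smallest rate in each view, and adjust $\varsigma$ accordingly. ∎

## D Proof of Theorem 1

**The dataset.** Each Gaussian initial vector has one distinguished first entry. Choose $G$ so that, with probability at least $1-\eta/2$, all its other entries divided by the magnitude of the first have magnitude in $[2/G,G/2]$, in both views. Apply Lemma 4 with $\eta/5$ and $G$. Constants below may depend on the resulting objects, but not on $\kappa$ or $c$.

For large $\kappa$, set
$$\Sigma_{xx}=\mathrm{diag}(1,A/\kappa),\qquad\Sigma_{yy}=\mathrm{diag}(1,B/\kappa),\qquad T_\kappa=\frac{\mathrm{diag}(0,T)}{\varsigma\sqrt\kappa}.$$
The samples are the images of all vectors in $\{\pm1\}^{13}$ under
$$\mathrm{diag}(\Sigma_{xx},\Sigma_{yy})^{1/2}\,\big(I+\mathcal C(T_\kappa)\big)^{1/2}.$$
They are centered, have these auto-covariances, and have whitened cross-covariance $T_\kappa$. A random whitened sample of the first view has the form $(\pi,\bar x)$, where $\bar x$ is bounded and $\pi$ is an independent random sign.

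Write $\varsigma\sqrt\kappa\,\Sigma_{xx}^{1/2}\tilde u=(h,\phi)$ and $\varsigma\sqrt\kappa\,\Sigma_{yy}^{1/2}\tilde v=(h',\psi)$, with scalars $h,h'$. Initially $h,h'=O(\sqrt\kappa)$. On the event above, $z=(\phi,\psi)$ lies in the initial set of Lemma 4, at a distance from its boundary that is bounded below. We treat the first view, as the second is identical. Take $\kappa_0$ so large that $(\log\kappa)/\kappa\le c$.

**GD and SVRG.** Let $\hat\psi=\psi/\|(h',\psi)\|$ be taken from the target of the current subproblem. An SVRG step of size $\xi$, with snapshot $(h^\circ,\phi^\circ)$, is
$$h\leftarrow(1-\xi)h-\xi\pi\,\bar x^\top(\phi-\phi^\circ),$$
$$\phi\leftarrow\phi+\frac\xi\kappa A\big[T\hat\psi-\phi^\circ-\bar x\bar x^\top(\phi-\phi^\circ)-\pi\bar x(h-h^\circ)\big].$$
GD is the case in which the snapshot is renewed at every step. Let each step advance a clock by $\xi/\kappa$, so that a call advances it by at most $c$.

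Consider the outer iterations up to the first one that ends after clock time $c$. They last at most $2c$. Stop if $\phi$ has moved by 1. Until then $h=O(\sqrt\kappa)$, so the terms containing $\pi$ in the update of $\phi$ form a martingale of total variance $O(\sum\xi^2/\kappa)=O(c)$. The other terms sum to $O(c)$.

By Doob's inequality, with probability $1-O(\sqrt c)$ the vector $z$ moves by at most $c^{1/4}$ during this period. It thus stays in the initial set of Lemma 4. If the clock never passes $c$, this covers all iterations. Otherwise, at the end of the period,
$$|h|,|h'|=O\big(\sqrt\kappa\,e^{-c\kappa}+c^{1/4}\big)=O(c^{1/4}).$$

From then on the estimates hold for every choice of samples. A call that starts in $\mathcal K$ moves $z$ by $O(c)$, so $h,h'$ remain $O(c^{1/4})$. An outer iteration whose calls have length $\Lambda$ therefore changes $z$ by
$$\frac\Lambda\kappa\,E\big(F_T(z)+O(c^{1/4})\big).\tag{19}$$
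The two orders have targets that differ by $O(c)$, so (19) holds for both.

**AGD.** A gradient step of size 1 sets $h$ to zero, so $h=0$ after every call. In the other coordinates, $m$ steps subtract a combination of gradients with positive weights of total $\Lambda\le m^2\le c\kappa$. The weights are the same in both views, and all gradients are taken within $O(c)$ of the warm start. So the first outer iteration moves $z$ by $O(c)$, and (19) holds for all later ones.

**Conclusion.** For small $c$, (19) and induction show that the linear interpolation of the later iterates is a $\beta$-path. By Lemma 4, all iterates lie in $\mathcal K$, with total probability at least $1-\eta$. There
$$|v_t^\top\Sigma_{yy}v^*|\le|q|/b+\eta/5\le2\eta/5,$$
and consequently
$$|u_t^\top\Sigma_{xy}v_t|\le\tfrac{2\eta}5\rho_1+\rho_2\le\eta\rho_1 .\qquad∎$$

## E Other related work

Ge et al. [5] and Xu and Li [6] prove global linear convergence for warm-started methods that reduce the error of each subproblem by a prescribed factor. Allen-Zhu and Li [14] obtain acceleration in both the gap and the condition number. These results give sufficient inner budgets.

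Ge et al. also reduce linear systems to generalized eigenvector computation, as evidence that the total work must grow like $\sqrt\kappa$. That argument leaves open how the work may be divided among outer iterations. Theorem 1 restricts this division even when the total work is unlimited.

Ma, Lu and Foster [4, Proposition 2.1] show that gradient steps taken from the *normalized* iterates fail, because the optimum is generally not a fixed point. With the warm start studied here, the optimum is a locally attracting fixed point, and the obstruction is global.

Letcher [15] constructs two-player losses on which a broad class of gradient methods fails to converge. ALS can be viewed as such a game, but the form of its losses is fixed, and only the covariances are available for the construction.
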